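\documentclass{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{property}{Property}

\title{The prompt size of linear self-attention\\
with and without bias matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{\mathbb{R}}
\def\A{{\bf A}}
\def\B{{\bf B}}
\def\C{{\bf C}}
\def\E{{\bf E}}
\def\G{{\bf G}}
\def\H{{\bf H}}
\def\I{{\bf I}}
\def\K{{\bf K}}
\def\O{{\bf O}}
\def\Q{{\bf Q}}
\def\T{{\bf T}}
\def\U{{\bf U}}
\def\V{{\bf V}}
\def\W{{\bf W}}
\def\X{{\bf X}}
\def\Z{{\bf Z}}
\def\e{{\boldsymbol{e}}}
\def\f{{\boldsymbol{f}}}
\def\s{{\boldsymbol{s}}}
\def\z{{\boldsymbol{z}}}
\def\vc{{\boldsymbol{c}}}
\def\cD{\mathcal{D}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\lsa{{\rm LSA}}
\def\elsa{{\rm ELSA}}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\maketitle

\begin{abstract}
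When an attention network runs an algorithm in context, the prompt serves
as its memory and is padded with constants and blank entries. Extended
linear self-attention (ELSA) adds bias matrices to linear self-attention
(LSA) so that less has to be designed into the prompt. In this paper, we
ask how much padding is still necessary and how much the bias matrices
save. We consider the least number $n$ of columns with which every
polynomial map from $m\times p$ matrices to $m\times q$ matrices can be
implemented exactly, allowing designed input forms and any numbers of
layers and heads. For ELSA and $m\ge3$, we show that $n=p+q$. Thus,
overwriting the data cannot save even one column. For LSA, we show that
$n$ is $p+q+\lfloor m/2\rfloor$ or one more, provided that $p\ge m$,
$q\ge2$ and $p+q$ is not exponentially large in $m$. In this sense, the
bias matrices are worth half of an identity block. The first result
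follows from a general bound: compositions of polynomial maps of bounded
degree need width at least $N+M-2$ to represent all polynomial maps from
$\R^N$ to $\R^M$, where $N,M\ge3$.
\end{abstract}

\section{Introduction}

In-context learning is often explained by exhibiting weights under which
a transformer runs an algorithm on its prompt. \cite{Oswald2023} has done
this for gradient descent by using linear self-attention (LSA), and
\cite{Akyurek2023,Bai2023} have treated ridge regression and other
estimators. In such constructions, the prompt is also the memory of the
machine. Besides the data, it often contains constants and blank entries
on which the layers write; e.g. see the scratchpad in \cite{Giannou2023}.

Hagiwara \cite{Hagiwara2025} has proposed extended linear self-attention
(ELSA) to reduce the dependence on a designed prompt. To multiply two
matrices, the LSA construction there inserts an identity block into the
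prompt, while the ELSA constructions do not. However, zero blocks remain
in the latter, and the ELSA prompt for ridge regression reserves a zero
column for the answer. This leads to two questions. Can the blank space
also be removed if we pay with more layers and heads? And how much of the
prompt do the bias matrices save when LSA is given the best input form?

There are reasons to expect that little blank space is needed. Any map on
$N$ variables over a finite set, and any linear map on $N$ variables over
a field, can be computed by overwriting one variable at a time with no
extra memory \cite{Burckel2014,Gadouleau2015}. Also, three working
registers suffice to evaluate any formula \cite{BenOr1992}. On the other
hand, the standard narrow network with $N$ inputs and $M$ outputs keeps
all inputs until all outputs are finished. This gives width $N+M$ for
ReLU \cite{Hanin2017} and $N+M+2$ for polynomial activations
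\cite{Kidger2020}. For $L^p$ approximation by ReLU networks,
\cite{Park2021} has shown that this is wasteful and that width
$\max\{N+1,M\}$ is enough.

The lower bounds known to us do not decide our questions. Those for
uniform approximation, such as \cite{Hanin2017,Chu2026}, rely on monotone
activations applied entry by entry, whereas an ELSA layer is a cubic map
of the whole prompt. The closest result is in \cite{Kileel2019}, which
concerns networks with a power activation and no biases. It has shown that
a layer of width $2N-2$ at a fixed position prevents sufficiently deep
networks from representing a generic homogeneous map of the corresponding
degree. There, all states are homogeneous and the depth is determined by
the degree of the target. In our setting, a fixed target may be computed
at any depth, and terms of high degree may cancel. Therefore, the number
of parameters is unbounded and cannot simply be counted.

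In this paper, we answer both questions for exact implementation of all
polynomial maps from $\R^{m\times p}$ to $\R^{m\times q}$. Let $n_\elsa$
and $n_\lsa$ be the least numbers of columns of the prompt. We show that
\begin{align}
n_\elsa&=p+q,\label{eq:main-elsa}\\
n_\lsa&\in\{p+q+\lfloor m/2\rfloor,~p+q+\lfloor m/2\rfloor+1\}.
\label{eq:main-lsa}
\end{align}
Here, (\ref{eq:main-elsa}) holds whenever $m\ge3$ (Property
\ref{pr:elsa}), and (\ref{eq:main-lsa}) holds if $p\ge m$, $q\ge2$ and
$m\ge4\log_2(9m(p+q))+2$ (Property \ref{pr:lsa}). For example, for maps
between $m\times m$ matrices with $m\ge68$, ELSA needs exactly $2m$
columns and LSA needs $5m/2$ columns up to an error of one. The lower
bound in (\ref{eq:main-elsa}) holds for arbitrary layers of bounded
degree. It shows that, for exact representation, keeping all inputs and
outputs is optimal up to two scalar entries.

The idea of the lower bounds is as follows. We take a target that vanishes
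to a high order on a large subspace. Some layer has to be the first to
collapse curves in this subspace to points. Near such a curve, all later
layers act only through one Taylor polynomial, and this removes the
dependence on depth. Just before that layer, the prompt still stores the
coordinates of the subspace, and we show that it must have room for the
output in addition. For LSA, about $m^2/2$ further dimensions are lost,
since the attention matrix cannot detect a rotation of the prompt.

Section 2 defines the problem and gives the two constructions. Sections 3
and 4 prove the lower bounds for ELSA and LSA respectively, and section 5
concludes. The appendix shows that the answer changes if an exact
division is available.

\section{Implementation of polynomial maps}

\subsection{Notations}

We write $\A[i,j]$ for an entry and $\A[:,j]$ for a column of a matrix
$\A$. The identity and zero matrices are $\I_m$ and $\O_{m,n}$. The
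standard bases of $\R^m$ and $\R^n$ are $\e_1,\ldots,\e_m$ and
$\f_1,\ldots,\f_n$. We set
$\langle\A,\B\rangle:=\sum_{i,j}\A[i,j]\B[i,j]$.

\subsection{Networks and input forms}

As in \cite{Hagiwara2025}, an ELSA head maps an $m\times n$ matrix $\H$ to
\begin{align}
(\H\W_3+\B_3)(\H\W_1+\B_1)^\top(\H\W_2+\B_2),
\end{align}
where $\W_l\in\R^{n\times n}$ and $\B_l\in\R^{m\times n}$. It is an LSA
head if $\B_1=\B_2=\B_3=\O_{m,n}$. When we specify a head, the matrices
not mentioned are zero. A layer is a finite sum of heads, with or without
a skip connection that adds $\H$. A network is a finite composition of
layers. An LSA network uses only LSA heads.

An input form is a polynomial map of degree at most three from
$\R^{m\times p}$ to $\R^{m\times n}$. Thus, it may rearrange, copy, scale
and multiply the data and insert constants. Let $n\ge q$. A map
$F:\R^{m\times p}\to\R^{m\times q}$ is implemented with $n$ columns if
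there are an input form and a network such that, for every $\X$, the last
$q$ columns of the final matrix are $F(\X)$. Both of them may depend on
$F$. We define $n_\elsa$ as the least $n$ with which ELSA networks
implement every polynomial map $F$, and define $n_\lsa$ in the same way.
Clearly, $n_\elsa\le n_\lsa$ holds.

\subsection{Implementation by extended linear self-attention}

The two constructions in this section use affine input forms that do not
depend on $F$. They rest on the commutator technique of \cite{BenOr1992}.
The second half of the next proof is essentially the proof of Derksen's
theorem on tame automorphisms; see \cite{Essen2000}.

\begin{property}
\label{pr:elsa-upper}
Let $m,n\ge2$ and list the entries of $\H$ as $h_1,\ldots,h_{mn}$. ELSA
networks realize every affine map of $\H$ and every update
$h_i\leftarrow h_i+\phi$, in which $\phi$ is a polynomial in the other
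entries. In particular, $n_\elsa\le p+q$ holds.
\end{property}
\begin{proof}
The head with $\B_3=\e_i\f_1^\top$, $\B_1=\e_{i'}\f_1^\top$ and
$\W_2=c\f_{j'}\f_j^\top$ outputs $c\H[i',j']\e_i\f_j^\top$. If we use
$\B_2=c\e_{i'}\f_j^\top$ instead of $\W_2$, it outputs $c\e_i\f_j^\top$.
Sums of these heads give all affine maps.

The head with $\W_3=c\f_1\f_1^\top$, $\B_1=\e_2\f_1^\top$ and
$\W_2=\f_1\f_2^\top$, with a skip connection, adds $c\H[2,1]\H[:,1]$ to
the second column. We call this layer $\sigma_c$. Let $\pi$ change the
sign of $\H[1,2]$. Applying $\pi$, $\sigma_{-c/2}$, $\pi$ and
$\sigma_{c/2}$ in this order adds $c\H[1,1]\H[2,1]$ to $\H[1,2]$ and
changes nothing else. By permuting entries before and after this, we
obtain $h_i\leftarrow h_i+ch_jh_k$ for any distinct $i,j,k$.

We next obtain $h_i\leftarrow h_i+ch_j^l$ for all $i\ne j$ by induction on
$l$. It is affine for $l\le1$, and the sequence
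\begin{align*}
h_k\leftarrow h_k+h_j^l,\quad h_i\leftarrow h_i+ch_jh_k,\quad
h_k\leftarrow h_k-h_j^l,\quad h_i\leftarrow h_i-ch_jh_k
\end{align*}
gives the case $l+1$. By an invertible linear change of the entries other
than $h_i$, we can replace $h_j$ by any nonzero linear form in them. Since
powers of linear forms span all polynomials, the update follows. Finally,
we start from $[\X~~\O_{m,q}]$ and add the entries of $F(\X)$ to the zero
block one by one.
\end{proof}

\subsection{Implementation by linear self-attention}

An LSA layer only forms linear combinations of the existing columns, so
that the prompt has to supply a basis of $\R^m$. An identity block does
this at the cost of $m$ columns. We can halve the cost by storing data
above its diagonal.

\begin{property}
\label{pr:lsa-upper}
If $p\ge m$ and $q\ge2$ then $n_\lsa\le p+q+\lfloor m/2\rfloor+1$ holds.
\end{property}
\begin{proof}
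We set $k:=p+\lfloor m/2\rfloor+1$. An $m\times k$ matrix has
$mk-m(m+1)/2\ge mp$ positions $(i,j)$ with $i<j$. Let $\Z$ have the
entries of $\X$ in $mp$ of these positions, ones on the diagonal and zeros
elsewhere. The input form is $[\Z~~\O_{m,q}]$. For $i\le m$ and $i<j$, we
have
\begin{align}
\Z[i,j]=(\Z^\top\Z)[i,j]-\sum_{l<i}\Z[l,i]\Z[l,j].
\end{align}
By induction on $i$, every entry of $\X$ is a polynomial in the entries of
$\Z^\top\Z$.

For such a polynomial $\phi$ and $j>k$, let $S_{i,j}(\phi)$ add
$\phi\H[:,i]$ to the $j$-th column. This leaves $\Z$ unchanged. The head
with $\W_3=c\f_i\f_1^\top$, $\W_1=\f_l\f_1^\top$ and
$\W_2=\f_{l'}\f_j^\top$, with a skip connection, realizes $S_{i,j}(\psi)$
for $\psi=c(\Z^\top\Z)[l,l']$. Constants are included since
$(\Z^\top\Z)[1,1]=1$. For $i\le k$ and distinct $j,j'>k$, the sequence
\begin{align}
S_{i,j'}(\phi),\quad S_{j',j}(\psi),\quad
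S_{i,j'}(-\phi),\quad S_{j',j}(-\psi)
\end{align}
amounts to $S_{i,j}(\phi\psi)$. Therefore, we obtain $S_{i,j}(\phi)$ for
$i\le k<j$ and every monomial $\phi$, and then for every polynomial
$\phi$.

Let $\U$ consist of the first $m$ columns of $\Z$. Since $\det\U=1$, the
entries of $\U^{-1}F(\X)$ are polynomials in $\X$. Using them as $\phi$,
we write $\U\U^{-1}F(\X)=F(\X)$ in the last $q$ columns.
\end{proof}

\section{Lower bound for extended linear self-attention}

\subsection{Target maps}

We consider maps from $\R^N$ to $\R^M$ and split the input as
$(\s,\z)\in\R^a\times\R^b$, where $a,b\ge1$ and $a+b=N$. We fix $d\ge1$.
Let $\cQ$ be the real vector space of $M$-tuples of homogeneous
polynomials of degree $d$ in $\z$. We have
\begin{align}
\dim\cQ=M\nu,\qquad \nu:=\binom{d+b-1}{b-1}.
\end{align}
Our targets are
\begin{align}
\label{eq:target}
F_P(\s,\z):=P(\s)(\z),\qquad
P(\s):=\sum_{i=1}^a\sum_{l=0}^{\kappa}s_i^l\,\C_{i,l},\qquad
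\C_{i,l}\in\cQ,
\end{align}
in which $\kappa$ is chosen later. Note that $F_P(\s,0)=0$.

We use the following standard facts on semialgebraic sets; see chapters 2
and 9 of \cite{Bochnak1998}. Let $A$ be semialgebraic and $\phi$ be a
polynomial map.
\begin{itemize}
\item[(S1)] $\phi(A)$ is semialgebraic and $\dim\phi(A)\le\dim A$. If all
fibers of $\phi$ on $A$ have dimension at most $k$ then
$\dim A\le\dim\phi(A)+k$.
\item[(S2)] $A$ is a finite union of smooth semialgebraic manifolds. If
the restriction of $\phi$ to each of them has rank at most $k$ everywhere
then $\dim\phi(A)\le k$.
\item[(S3)] If $A$ has positive codimension then a nonzero polynomial
vanishes on $A$.
\end{itemize}
A family of sets $\cV_\theta\subset\cQ$, $\theta\in\R^\kappa$, is called
semialgebraic if $\{(\theta,\Q):\Q\in\cV_\theta\}$ is semialgebraic. The
next property is a usual general position argument.

\begin{property}
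\label{pr:avoid}
Let $\cV_\theta$, $\theta\in\R^\kappa$, be a semialgebraic family whose
members have codimension at least $a+1$ in $\cQ$. There exists $P$ of the
form (\ref{eq:target}), with integer coefficients, such that
$P^{-1}(\cV_\theta)$ is finite for every $\theta$.
\end{property}
\begin{proof}
Let $\rho$ be the dimension of the space of all $P$ in (\ref{eq:target}).
For $1\le i\le a$, let $A_i$ be the set of
$(P,\theta,\s^{(0)},\ldots,\s^{(\kappa)})$ such that the points $\s^{(l)}$
have distinct $i$-th coordinates and $P(\s^{(l)})\in\cV_\theta$ for all
$l$. When these points are fixed, the linear map
$P\mapsto(P(\s^{(l)}))_l$ is onto $\cQ^{\kappa+1}$ by Lagrange
interpolation in $s_i$. Thus, (S1) gives
\begin{align}
\dim A_i\le\kappa+a(\kappa+1)+\rho-(a+1)(\kappa+1)=\rho-1.
\end{align}
By (S1) and (S3), some $P$ with integer coefficients is outside the
projections of all $A_i$. If $P^{-1}(\cV_\theta)$ were infinite then some
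coordinate would take infinitely many values on it. This would give a
point of some $A_i$ over $P$.
\end{proof}

\subsection{Dimension estimate}

For $\phi\in\R[\z]$, let $[\phi]_l$ be its homogeneous part of degree $l$
and $\ord\phi$ be the least $l$ with $[\phi]_l\ne0$, where
$\ord0=\infty$. The order of a vector or a matrix is the least order of
its entries. We write $\phi\equiv\psi$ if $\ord(\phi-\psi)>d$.

Let $\Theta:\R^w\to\R^M$ be a polynomial map and let $\G\in\R[\z]^w$ have
degree at most $d$. We denote the derivative of $\Theta$ at $\G$ by $J$.
It is an $\R[\z]$-linear map from $\R[\z]^w$ to $\R[\z]^M$. We say that
$\G$ is admissible for $\Theta$ if there are
$\E_1,\ldots,\E_a\in\R[\z]^w$ of degree at most $d$ such that
\begin{align}
\label{eq:admissible}
\ord\Theta(\G)\ge d,\qquad \ord J(\E_i)\ge d\quad(i=1,\ldots,a)
\end{align}
and the values of $\E_1,\ldots,\E_a$ at $\z=0$ are linearly independent.
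Later, $\G$ is the content of the prompt and $\E_i$ is the direction in
which it stores $s_i$. We define
\begin{align}
\cV(\Theta)&:=\{[\Theta(\G)]_d:\G\text{ is admissible for }\Theta\},\\
\cT(\Theta,\G)&:=\{\Q\in\cQ:\Q\equiv J(\V)\text{ for some }
\V\in\R[\z]^w\}.
\end{align}
The latter is a real linear subspace of $\cQ$. If the degree of $\Theta$
is bounded then, by (S1), the sets $\cV(\Theta)$ form a semialgebraic
family whose parameters are the coefficients of $\Theta$.

\begin{property}
\label{pr:tangent}
Let $A$ be a nonempty semialgebraic set of admissible $\G$. Then
$\{[\Theta(\G)]_d:\G\in A\}$ has dimension at most
$\max_{\G\in A}\dim\cT(\Theta,\G)$.
\end{property}
\begin{proof}
The truncation of $\Theta(\G)$ at degree $d$ is a polynomial map of the
coefficients of $\G$. Its derivative sends $\V$ to the truncation of
$J(\V)$. On a manifold contained in $A$, this map equals $[\Theta(\G)]_d$
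and takes values in $\cQ$. Hence, it sends tangent vectors at $\G$ into
$\cT(\Theta,\G)$, and (S2) applies.
\end{proof}

\begin{property}
\label{pr:dim}
If $w\ge a$ then $\dim\cV(\Theta)\le(w-a)\nu+a$ holds.
\end{property}
\begin{proof}
By Property \ref{pr:tangent}, it suffices to bound $\dim\cT(\Theta,\G)$
for admissible $\G$. We choose constant vectors $\E_{a+1},\ldots,\E_w$ so
that $[\E_1\cdots\E_w]$ is invertible at $\z=0$. Then every $\V$ satisfies
$\V\equiv\sum_ic_i\E_i$ for some polynomials $c_i$, and
(\ref{eq:admissible}) gives
\begin{align}
J(\V)\equiv\sum_{i\le a}c_i(0)[J(\E_i)]_d+\sum_{i>a}c_iJ(\E_i).
\end{align}
Therefore, $\dim\cT(\Theta,\G)\le a+\dim\cT'$, where $\cT'$ consists of
the elements of $\cQ$ that are congruent to an $\R[\z]$-linear combination
of the $w-a$ vectors $J(\E_i)$, $i>a$.

We set $k:=w-a+1$. Take $\Q_1,\ldots,\Q_k\in\cT'$ and such combinations
$\Q_j'\equiv\Q_j$. Every $k\times k$ minor of $[\Q_1'\cdots\Q_k']$ is
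zero. Its part of degree $kd$ is the corresponding minor of
$[\Q_1\cdots\Q_k]$, which is thus also zero. Hence, the span of $\cT'$
over the field $\R(\z)$ has dimension at most $w-a$. The projection to
some set of at most $w-a$ of the $M$ coordinates is injective on this
span. Since each coordinate of an element of $\cQ$ lies in a real space of
dimension $\nu$, we obtain $\dim\cT'\le(w-a)\nu$.
\end{proof}

In other words, a direction that stores $\s$ contributes one dimension,
while any other direction contributes at most $\nu$.

\subsection{Layers of bounded degree}

A factorization of $F:\R^N\to\R^M$ of degree $D$ and width $w$ is an
identity $F=\Phi_L\circ\cdots\circ\Phi_1$, in which the $\Phi_t$ are
polynomial maps of degree at most $D$ and all intermediate spaces have
dimension at most $w$. The length $L$ is arbitrary.

\begin{property}
\label{pr:width}
Let $D\ge1$, $w\ge N$ and $(M+a-w)\nu\ge2a+1$. There exists a target
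(\ref{eq:target}), with integer coefficients and
$\kappa=M\binom{w+Dd}{w}$, that has no factorization of degree $D$ and
width $w$.
\end{property}
\begin{proof}
The maps $\Theta:\R^w\to\R^M$ of degree at most $Dd$ have $\kappa$
coefficients. By Property \ref{pr:dim}, each $\cV(\Theta)$ has codimension
at least $(M+a-w)\nu-a\ge a+1$. We choose $P$ for this family by Property
\ref{pr:avoid} and suppose that $F_P$ has a factorization. By adding
unused coordinates, we may assume that every $\Phi_t$ is defined on
$\R^w$. We set
\begin{align}
\G_0(\s,\z):=(\s,\z,0)\in\R^w,\qquad \G_t:=\Phi_t\circ\G_{t-1}.
\end{align}

Let $r_t$ be the maximal rank of the Jacobian of $\s\mapsto\G_t(\s,0)$.
We have $r_0=a$ and $r_L=0$. Let $t$ be the first index with $r_t<a$. The
maximal ranks $r_{t-1}=a$ and $r_t$ are both attained on a dense open set.
By the constant rank theorem, this open set contains an infinite set $Y$
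on which $\G_t(\s,0)$ takes a constant value $y$.

We write $F_P=\Psi\circ\G_t$, where $\Psi$ is the composition of the
remaining maps. Let $T$ be the Taylor polynomial of $\Psi$ of degree $d$
at $y$. Then $\Theta:=T\circ\Phi_t$ has degree at most $Dd$. For each
$\s\in Y$, the difference
\begin{align}
\label{eq:taylor}
F_P-\Theta\circ\G_{t-1}=(\Psi-T)\circ\G_t
\end{align}
vanishes to order at least $d+1$ at $(\s,0)$, as a function of all $N$
variables. We fix $\s\in Y$, and let $\G$ and $\E_i$ be the truncations at
degree $d$ in $\z$ of $\G_{t-1}(\s,\z)$ and
$\partial\G_{t-1}(\s,\z)/\partial s_i$. From (\ref{eq:taylor}) and its
derivative in $s_i$, we obtain
\begin{align}
\label{eq:jets}
\Theta(\G)\equiv P(\s),\qquad
\ord\left(J(\E_i)-\frac{\partial P}{\partial s_i}(\s)\right)\ge d.
\end{align}
Since $P$ and its derivatives take values in $\cQ$, (\ref{eq:admissible})
holds. The values of the $\E_i$ at $\z=0$ are independent by the choice of
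$Y$. Hence, $\G$ is admissible and $P(\s)\in\cV(\Theta)$. The map $\Theta$
is the same for all $\s\in Y$, which contradicts the choice of $P$.
\end{proof}

\begin{property}
\label{pr:elsa}
For any $N,M\ge3$ and $D\ge1$, some polynomial map from $\R^N$ to $\R^M$
has no factorization of degree $D$ and width $N+M-3$. Consequently,
$n_\elsa=p+q$ holds for all $m\ge3$ and $p,q\ge1$.
\end{property}
\begin{proof}
We apply Property \ref{pr:width} with $b=2$, $a=N-2$, $d=2a$ and
$w=N+M-3$, for which $M+a-w=1$ and $\nu=2a+1$. Next, we set $N=mp$ and
$M=mq$. The input form, the layers and the selection of the last $q$
columns form a factorization of degree three and width $mn$. If $n<p+q$
then $mn\le N+M-m\le N+M-3$. Thus, $n_\elsa\ge p+q$, and Property
\ref{pr:elsa-upper} gives equality.
\end{proof}

Therefore, the plain input form $[\X~~\O_{m,q}]$ is optimal for ELSA.

\section{Lower bound for linear self-attention}

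\subsection{Dependence on the Gram matrix}

An LSA layer has the form
\begin{align}
\label{eq:gram-form}
\Theta(\H)=\H\K(\H^\top\H),
\end{align}
where $\K$ is a matrix valued polynomial of degree at most one. The
selection of the last $q$ columns has this form with constant $\K$. A
composition of maps (\ref{eq:gram-form}) has the same form with $\K$ of
higher degree. We define
\begin{align}
\gamma(m,k):=\max_{0\le r\le m}\left\{rk-\binom r2\right\},
\end{align}
where $r$ is an integer. It is the dimension of the set of Gram matrices
of $m\times k$ matrices, and it equals $mk-\binom m2$ if $k\ge m$. We show
below that $\gamma(m,n-q)$ has to be almost as large as the size $mp$ of
the data.

We use the notations of section 3 with $\R^w=\R^{m\times n}$ and
$\R^M=\R^{m\times q}$. For (\ref{eq:gram-form}), the derivative at $\G$ is
\begin{align}
\label{eq:J}
J(\V)&=\V\K(\G^\top\G)+\G\K'(\Sigma(\V)),\\
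\Sigma(\V)&:=\G^\top\V+\V^\top\G,
\end{align}
where $\K'$ is the derivative of $\K$ at $\G^\top\G$. We say that $\G$ is
Gram admissible if the $\E_i$ in (\ref{eq:admissible}) can be chosen so
that the values of $\Sigma(\E_1),\ldots,\Sigma(\E_a)$ at $\z=0$ are
linearly independent. This implies that $\G$ is admissible. We define
$\cV^*(\Theta)$ as the set of $[\Theta(\G)]_d$ for Gram admissible $\G$.

\subsection{Dimension estimate}

For a skew-symmetric matrix $\Omega$, we have
$J(\Omega\G)=\Omega\Theta(\G)$. Hence, rotations behave like the
directions $\E_i$. However, $\G$ may lose rank at $\z=0$, and then the
rotations do not give $\binom m2$ independent directions there. We handle
this by splitting $\G$ at the order $d/2$. Rotations are used in the part
of low order, and the part of high order has only a small effect on the
Gram matrix.

\begin{property}
\label{pr:dim-lsa}
Let $d=2b$ and $\gamma(m,n-q)<a$. For any $\Theta$ of the form
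(\ref{eq:gram-form}), the codimension of $\cV^*(\Theta)$ in $\cQ$ is at
least $\nu-mn\binom{2b}{b}$.
\end{property}
\begin{proof}
By Property \ref{pr:tangent}, it suffices to show this bound for the
codimension of $\cT(\Theta,\G)$, where $\G$ is Gram admissible. We extend
$\ord$ to the field $\R(\z)$ by $\ord(\phi/\psi)=\ord\phi-\ord\psi$, and
extend $J$ and $\Sigma$ linearly. The elements of nonnegative order form a
discrete valuation ring $\cR$. Neither $J$, $\Sigma$ nor $\K'$ decreases
orders. Since the coefficients are real, lowest parts cannot cancel in a
sum of squares; i.e. $\ord\langle\V,\V\rangle=2\ord\V$. Therefore, every
subspace of $\R(\z)^m$ has an orthogonal projection $\Pi$. We have
$\ord\Pi\ge0$ because $\langle\Pi,\Pi\rangle={\rm tr}\,\Pi$ is a constant.

We first split $\G$. Let $\G=\A\Lambda\B$ be a Smith form, in which $\A$
and $\B$ are invertible over $\cR$ and $\Lambda$ is an $m\times n$
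diagonal matrix. Let the first $r$ diagonal entries be those of order at
most $b$. Let $\Lambda^+$ be the $n\times m$ diagonal matrix with the
inverses of these $r$ entries and zeros elsewhere. Let $\Pi$ be the
orthogonal projection onto the span of the first $r$ columns of $\A$, and
set $\C:=\B^{-1}\Lambda^+\A^{-1}\Pi$. The first $r$ columns of
$(\I_m-\Pi)\A$ and the last $m-r$ rows of $\A^{-1}\Pi$ are zero. Thus,
\begin{align}
\label{eq:split}
\ord((\I_m-\Pi)\G)>b,\qquad \G\C=\Pi,\qquad \ord\C\ge-b.
\end{align}

We next consider the $\R(\z)$-linear space $\cD$ of all matrices
\begin{align}
\V=\V_1+\Omega\G+\sum_{i=1}^ac_i\E_i,
\end{align}
where $\Pi\V_1=0$, $\Omega=-\Omega^\top=\Pi\Omega\Pi$ and
$\vc=(c_i)\in\R(\z)^a$. For a nonzero triple $(\V_1,\Omega,\vc)$, we set
\begin{align}
\mu:=\min\{\ord\V_1,~\ord(\Omega\G),~\ord\vc\}.
\end{align}
Since $\Omega=(\Omega\G)\C$, the number $\mu$ is finite and
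$\ord\Omega\ge\mu-b$. Since $\G^\top\V_1=((\I_m-\Pi)\G)^\top\V_1$ and
$\Omega$ is skew-symmetric, we also have
\begin{align}
\label{eq:sigma}
\ord\Sigma(\V_1)>\mu+b,\qquad \Sigma(\Omega\G)=0.
\end{align}
We claim that $\ord\V=\mu$. The inequality $\ord\V\ge\mu$ is clear, and
there are two cases for the converse.
\begin{itemize}
\item Let $\ord\vc=\mu$. The $n^2\times a$ matrix formed by the
$\Sigma(\E_i)$ has an $a\times a$ minor of order zero, so that it has a
left inverse over $\cR$. Hence, $\sum_ic_i\Sigma(\E_i)$ has order $\mu$.
By (\ref{eq:sigma}), we obtain $\ord\V\le\ord\Sigma(\V)=\mu$.
\item Let $\ord\vc>\mu$. Multiplying $\V_1+\Omega\G$ by $\I_m-\Pi$ and by
$\Pi$ recovers its two terms. Hence, it has order $\mu$, and so has $\V$.
\end{itemize}
In particular, a nonzero triple gives $\V\ne0$, and
\begin{align}
\label{eq:dimD}
\dim\cD=(m-r)n+\binom r2+a.
\end{align}
By (\ref{eq:J}) and (\ref{eq:sigma}), $\Pi J(\V_1)=\Pi\G\K'(\Sigma(\V_1))$
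has order greater than $\mu+b$, and $J(\Omega\G)=\Omega\Theta(\G)$ has
order at least $(\mu-b)+2b$. Also, $\sum_ic_iJ(\E_i)$ has order at least
$\mu+2b$. As a result,
\begin{align}
\label{eq:gain}
\ord(\Pi J(\V))\ge\ord\V+b\qquad\text{for all }\V\in\cD.
\end{align}

We finally derive a constraint on $\cT(\Theta,\G)$. The quotient of
$\cR^{m\times n}$ by $\cD\cap\cR^{m\times n}$ is torsion-free. Therefore,
this submodule has a free complement. By (\ref{eq:dimD}) and
$\gamma(m,n-q)<a$, the rank of the complement is
\begin{align}
rn-\binom r2-a<rq.
\end{align}
The matrices $\U\in\R(\z)^{m\times q}$ with $\Pi\U=\U$ form a space of
dimension $rq$. Thus, one such $\U\ne0$ satisfies
$\langle\U,J(\V)\rangle=0$ for all $\V$ in the complement. We clear the
denominators of $\U$ and set $u:=\ord\U$. Since
$\langle\U,J(\V)\rangle=\langle\U,\Pi J(\V)\rangle$, (\ref{eq:gain}) shows
that this quantity has order at least $u+b$ for every
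$\V\in\cR^{m\times n}$. In particular, this is true of the polynomials
$\psi_{i,j}:=\langle\U,J(\e_i\f_j^\top)\rangle$.

If $\Q\in\cQ$ satisfies $\Q\equiv J(\V)$ for a polynomial matrix $\V$ then
\begin{align}
\langle[\U]_u,\Q\rangle=\Big[\sum_{i,j}\psi_{i,j}\V[i,j]\Big]_{u+2b}.
\end{align}
The right side is linear in $\V$ and depends only on its terms of degree
at most $b$. Hence, the linear map $\Q\mapsto\langle[\U]_u,\Q\rangle$ has
rank at most $mn\binom{2b}{b}$ on $\cT(\Theta,\G)$. On $\cQ$, its rank is
at least $\nu$, because multiplication by a nonzero entry of $[\U]_u$ is
injective. The codimension of $\cT(\Theta,\G)$ is at least the difference
of the two ranks.
\end{proof}

\subsection{Prompt size without bias matrices}

We now repeat the proof of Property \ref{pr:width}, following the Gram
matrix instead of the prompt itself.

\begin{property}
\label{pr:lsa-lower}
If LSA networks implement every polynomial map from $\R^{m\times p}$ to
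$\R^{m\times q}$ with $n$ columns then
\begin{align}
\gamma(m,n-q)\ge mp-\lceil2\log_2(3m(n+p))\rceil.
\end{align}
\end{property}
\begin{proof}
We set $N=mp$, $M=mq$, $b=\lceil2\log_2(3m(n+p))\rceil$, $a=N-b$ and
$d=2b$. Suppose that $\gamma(m,n-q)<a$. Then $a\ge1$ since $\gamma\ge0$.
Using $3/2>\sqrt2$, we have
\begin{align}
\label{eq:nu}
\nu=\frac13\binom{3b}{b}\ge\frac13\left(\frac32\right)^b\binom{2b}{b}
\ge(mn+N)\binom{2b}{b}.
\end{align}
We consider two semialgebraic families of subsets of $\cQ$. The first
consists of the sets $\cV^*(\Theta)$ for (\ref{eq:gram-form}) with
$\deg\K\le3d+1$. Their codimensions are at least $N$ by Property
\ref{pr:dim-lsa} and (\ref{eq:nu}). The second consists of the images of
polynomial maps $\R^a\to\cQ$ of degree at most $6d+3$. Their codimensions
are at least $\nu-a\ge N$. Since $N\ge a+1$, we can apply Property
\ref{pr:avoid} to the unions of one set from each family. We obtain $P$
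for which every set in either family has a finite preimage.

Suppose that $F_P$ is implemented. Let $\G_1(\s,\z)$ be the input form,
$\G_2,\ldots,\G_{L-1}$ be the outputs of the layers and $\G_L=F_P$. We set
$\Gamma_t:=\G_t^\top\G_t$. Since $\Gamma_L(\s,0)=0$, there is a first
$t\ge1$ for which the Jacobian of $\s\mapsto\Gamma_t(\s,0)$ has maximal
rank less than $a$. As before, there is an infinite set $Y$ on which
$\Gamma_t(\s,0)$ is constant and, if $t\ge2$, the Jacobian of
$\s\mapsto\Gamma_{t-1}(\s,0)$ has rank $a$.

The remaining maps give $F_P=\G_t\K_*(\Gamma_t)$ for a polynomial $\K_*$.
Let $\T$ be the Taylor polynomial of $\K_*$ of degree $d$ at the above
constant value. For each $\s\in Y$, the difference $F_P-\G_t\T(\Gamma_t)$
vanishes to order at least $d+1$ at $(\s,0)$.
\begin{itemize}
\item If $t=1$ then $P(\s)=[\G_1\T(\Gamma_1)]_d$ for $\s\in Y$. The right
side is a polynomial in $\s$ of degree at most $6d+3$. Thus, $P(Y)$ lies
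in a set of the second family.
\item If $t\ge2$ then $\G_t=\G_{t-1}\K_t(\Gamma_{t-1})$ with
$\deg\K_t\le1$. Hence, $\G_t\T(\Gamma_t)=\Theta(\G_{t-1})$, where $\Theta$
is (\ref{eq:gram-form}) with
\begin{align}
\K(\Gamma):=\K_t(\Gamma)\,
\T\big(\K_t(\Gamma)^\top\Gamma\K_t(\Gamma)\big),
\end{align}
whose degree is at most $3d+1$. For $\s\in Y$, we define $\G$ and $\E_i$
as in the proof of Property \ref{pr:width}, and (\ref{eq:jets}) holds
again. The value of $\Sigma(\E_i)$ at $\z=0$ is
$\partial\Gamma_{t-1}(\s,0)/\partial s_i$, so that these values are
independent. Thus, $\G$ is Gram admissible and
$P(Y)\subset\cV^*(\Theta)$.
\end{itemize}
Both cases contradict the choice of $P$.
\end{proof}

\begin{property}
\label{pr:lsa}
Let $p\ge m$, $q\ge2$ and $m\ge4\log_2(9m(p+q))+2$. Then
\begin{align}
p+q+\lfloor m/2\rfloor\le n_\lsa\le p+q+\lfloor m/2\rfloor+1.
\end{align}
\end{property}
\begin{proof}
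The upper bound is Property \ref{pr:lsa-upper}. For $n:=n_\lsa$, it
implies $n+p\le3(p+q)$, so that
\begin{align}
\lceil2\log_2(3m(n+p))\rceil<2\log_2(9m(p+q))+1\le m/2.
\end{align}
By Property \ref{pr:elsa}, we have $n-q\ge p\ge m$. Therefore, Property
\ref{pr:lsa-lower} gives $m(n-q)-\binom m2>mp-m/2$; i.e. $n-p-q>m/2-1$.
The least integer greater than $m/2-1$ is $\lfloor m/2\rfloor$.
\end{proof}

We add three remarks on the scope of the lower bounds.
\begin{itemize}
\item Properties \ref{pr:width} and \ref{pr:elsa} remain true if each
layer selects, by any rule, one of finitely many polynomial maps of
degree at most $D$, and if correctness is required only on a nonempty open
set. Indeed, there are finitely many possible compositions. The sets on
which they agree with $F$ are algebraic and cover the open set, so that
one composition equals $F$ identically. Thus, no column is saved by ReLU
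attention as in \cite{Bai2023}, or by inserting ReLU networks with
arbitrarily wide hidden layers.

\item The target in Property \ref{pr:elsa} has exponentially large degree,
but nearly the same bound holds for small targets. For $N=M\ge12$, we can
apply Property \ref{pr:width} with $D=3$, $d=1$, $b=\lceil\sqrt{2N}\rceil$
and $w=2N-2b$, since $(M+a-w)\nu=b^2\ge2a+1$. Then $\kappa=O(N^4)$. Hence,
a map whose degree and number of monomials are polynomial in $N$ already
needs a prompt with $2N-O(\sqrt N)$ entries.

\item The bounds concern the worst target. A particular algorithm may
need less space. For example, any map that is itself an ELSA layer needs
no padding.
\end{itemize}

\section{Conclusions and future works}

We measured the effect of bias matrices by the size of the prompt needed
to implement all polynomial maps. For $m\ge3$, ELSA needs no constants in
the prompt, but it needs one extra column for each column of the output,
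whatever the depth, the number of heads and the input form. Under the
conditions of Property \ref{pr:lsa}, LSA needs $\lfloor m/2\rfloor$ or
$\lfloor m/2\rfloor+1$ further columns. We have not decided between these
two values, and we do not know whether the logarithmic term in Property
\ref{pr:lsa-lower} can be removed. Our arguments use exact identities
between Taylor polynomials, so that the prompt size for uniform
approximation also remains to be determined.

\appendix

\section{Implementation with a division component}

\subsection{Background}

The appendix of \cite{Hagiwara2025} approximates division by a ReLU
network and a multiplication. By the first remark in section 4, these
components do not reduce the prompt size for exact implementation. We
here observe that an exact division does, as a consequence of the
primitive element theorem. Reciprocals have been used in
\cite{Kidger2020} to save one neuron.

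\subsection{Construction}

\begin{property}
Let $m\ge3$. Suppose that, besides ELSA layers, we may use a layer that
replaces one entry by its reciprocal. Then every polynomial map
$F:\R^{m\times p}\to\R^{m\times q}$ is implemented with $\max\{p,q\}+1$
columns for all $\X$ outside the zero set of a nonzero polynomial.
\end{property}
\begin{proof}
With $N=mp$ and $M=mq$, the prompt has at least $\max\{N,M\}+3$ entries.
We regard them as elements of the field $\R(\X)$. If two entries are free
then we can write in one of them any element of the field generated by the
other entries. To do this, we clear both, write a denominator in the
second, invert it and write its product with the numerator in the first.
Except for the inversion, these steps are given by Property
\ref{pr:elsa-upper}.

We order the entries of $F$ so that $F_1,\ldots,F_r$ is a transcendence
basis of $\R(F)$. For $j=0,\ldots,r$, we keep $N+1$ entries. They are a
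transcendence basis $B$ of $\R(\X)$ that contains $F_1,\ldots,F_j$ and an
element $\xi$ with $\R(B,\xi)=\R(\X)$. We start with the entries of $\X$
and $\xi=0$. To pass from $j$ to $j+1$, we write $F_{j+1}$. By the
exchange property, it can replace some
$\beta\in B\setminus\{F_1,\ldots,F_j\}$ in a new basis $B'$. By the
primitive element theorem, $\R(B',\xi+c\beta)=\R(\X)$ for all but finitely
many $c\in\R$. We replace $\xi$ by such an element and free the entry
holding $\beta$.

After these steps, we write a primitive element $\xi'$ of $\R(F)$ over
$\R(F_1,\ldots,F_r)$ and keep only $F_1,\ldots,F_r,\xi'$. We then write
$F_{r+1},\ldots,F_M$, using at most $M+2$ entries, and move the outputs to
their positions. Only finitely many nonzero rational functions are
inverted. Therefore, the computation is valid outside the zero set of a
nonzero polynomial.
\end{proof}

\end{document}
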